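# Sample Sizes at Which Regularization Helps: Misspecified Linear Case

Claude

*Autonomous unpublished manuscript*

## Abstract

In a misspecified linear model with random design, ridge regression can improve on least squares at one sample size and fail to do so at the next. We determine which patterns of such reversals are possible. Under mild assumptions, a pattern occurs for some distribution if and only if $\sum n^{-1/2}<\infty$, where the sum runs over the reversals. Thus regularization can help exactly at the cubes, but not exactly at the squares. The condition is necessary in every dimension, and all the permitted patterns occur in dimension one. If the input has an exponential moment, there are only finitely many reversals. This tail condition is sharp.

## 1 INTRODUCTION

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. pairs with inputs in $\mathbb R^d$ and real outputs. Ridge regression with parameter $k\ge0$ fits to the first $n$ pairs the weight vector $\hat w_n(k)$ which minimizes

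$$(1)\qquad \frac1n\sum_1^n (Y_i-X_i^Tw)^2+k\|w\|^2 .$$

Any positive definite quadratic penalty can be brought to this form by a linear change of the inputs. We do not assume that the regression of $Y$ on $X$ is linear. Let $w^*$ minimize the risk $r(w):=\mathbb E(Y-X^Tw)^2$. Following (Koistinen, 1998), we take $k$ to be deterministic and measure performance by

$$(2)\qquad J_n(k):=\mathbb E\,r(\hat w_n(k))-r(w^*).$$

For $d=1$, Koistinen found a constant $\alpha_1$, computed from moments of $(X,Y)$, which governs large samples. If $\alpha_1>0$, the best parameter is about $\alpha_1/n$ and the gain is of order $n^{-2}$. If $\alpha_1\le0$, the gain is $O(n^{-5/2})$. He also gave an example with $\alpha_1<0$, where it is best not to regularize.

So the usefulness of regularization depends on the distribution. Here we fix the distribution and ask how it can depend on the sample size. Define

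$$(3)\qquad H:=\{n\ge1:\ J_n(k)<J_n(0)\text{ for some }k>0\},$$

with $J_n(0):=\infty$ for $n<d$. *Which sets of integers can $H$ be?*

For a set $G$ of positive integers, let $\partial G$ consist of those $n\geq 1$ for which exactly one of $n$ and $n+1$ belongs to $G$. We call the elements of $\partial H$ *reversals*. We show that $G=H$ for some distribution satisfying the assumptions of the next section if and only if

$$(4)\qquad \sum_{n\in\partial G}n^{-1/2}<\infty .$$

If we also require $\mathbb E\,e^{c\|X\|}<\infty$ for some $c>0$, then the condition becomes that $\partial G$ is finite. Necessity is proved for every $d$ in proposition 4. Sufficiency is proved in proposition 6, using scalar inputs with tails like $e^{-|x|^\gamma}$. Every $\gamma<1$ yields all the sets permitted by (4).

## 2 REVERSALS IN LINEAR REGRESSION

The letters $C$ and $c$ denote positive constants which may change from line to line. We make two assumptions throughout this section.

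**Assumption 1** $\mathbb E\|X\|^8<\infty$ *and* $\mathbb E\,Y^8<\infty$.

**Assumption 2** *There is a $\kappa>0$ such that $\mathbb P(|\theta^TX|\le t)\le Ct^\kappa$ for all unit vectors $\theta$ and all $t>0$.*

For $d=1$ both follow from the assumptions of (Koistinen, 1998). Put

$$A:=\mathbb E[XX^T],\qquad \bar A_n:=\frac1n\sum_1^nX_iX_i^T,\qquad \bar B_n:=\frac1n\sum_1^nX_iY_i .$$

By assumption 2, $A$ is invertible, and $\bar A_n$ is almost surely invertible for $n\ge d$. We have $\hat w_n(k)=(\bar A_n+kI)^{-1}\bar B_n$ and $r(w)-r(w^*)=(w-w^*)^TA(w-w^*)$. We first reduce the problem to the sign of the right derivative $J_n'(0)$.

**Proposition 1** *If $w^*=0$, then $\partial H$ is finite. If $w^*\ne0$, then for all large $n$ we have $n\in H$ if and only if $J_n'(0)<0$.*

PROOF We use the following result (Mourtada, 2022, Corollary 4 of the arXiv version).

**Fact 1** *If $\mathbb E\|X\|^2<\infty$ and assumption 2 holds, then $\limsup_n\mathbb E\|\bar A_n^{-1}\|^p<\infty$ for every $p\ge1$.*

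The function $k\mapsto r(\hat w_n(k))-r(w^*)$ and its first two derivatives are bounded on $[0,\infty)$ by $C(1+\|\bar A_n^{-1}\|)^4(1+\|\bar B_n\|)^2$. Since $\mathbb E\|\bar B_n\|^4\le\mathbb E\|XY\|^4<\infty$, fact 1 and Hölder's inequality show that these majorants are bounded in $L_{3/2}$ for large $n$. In particular, we may differentiate (2) twice under the expectation. By the strong law and uniform integrability, $J_n,J_n',J_n''$ converge uniformly on $[0,\infty)$ to $J,J',J''$, where

$$J(k):=k^2\,(w^*)^TA(A+kI)^{-2}w^* .$$

If $w^*\neq0$, then $J$ is strictly increasing and $J''(0)>0$. Hence there is a $k_0>0$ such that, for large $n$, $J_n$ is convex on $[0,k_0]$ and exceeds $J_n(0)$ on $[k_0,\infty)$. This gives the second claim.

If $w^*=0$, then $J_n(k)\to0$ as $k\to\infty$. So an integer $n\ge d$ belongs to $H$ if and only if $J_n(0)>0$. This is equivalent to $\mathbb P(XY\ne0)>0$, which does not involve $n$. □

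Next we interpolate the slopes $J_n'(0)$ by a Laplace transform. An arbitrary Laplace transform would only yield the Müntz condition $\sum_{\partial H}1/n<\infty$. The exponent $1/2$ comes from the fact that the function being transformed is holomorphic in a disc tangent to the imaginary axis,

$$\Omega:=\{u:|u-\delta|<\delta\}=\{u:\operatorname{Re}u>|u|^2/(2\delta)\}.$$

**Proposition 2** *There are constants $n_0,\delta>0$ and a real analytic function $f$ on $(0,\infty)$, with $\int_0^\infty e^{-n_0u}|f(u)|\,du<\infty$, such that*

$$(5)\qquad -J_n'(0)=n^{3d+1}m(n)\quad(n\ge n_0),\qquad m(x):=\int_0^\infty e^{-xu}f(u)\,du .$$

*The function $f$ extends holomorphically to $\Omega$, and $|f(u)|\le C|u|$ there. If $\mathbb E\,e^{c\|X\|}<\infty$ for some $c>0$, then also*

$$(6)\qquad |f^{(l)}(u)|\le C^{l+1}(l!)^2,\qquad u\in\Omega,\ l\ge0 .$$

PROOF *The representation.* Write $S:=n\bar A_n$, $\hat w:=\hat w_n(0)$ and $\xi_i:=(X_i^T,Y_i)$. Differentiation gives

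$$(7)\qquad -J_n'(0)=2n\,\mathbb E\left[(\hat w-w^*)^TAS^{-1}\hat w\right].$$

By Cramer's rule, the expression in brackets equals $\Pi/(\det S)^3$. Here $\Pi$ is a fixed linear combination of products of three minors, of orders $d$, $d-1$ and $d$, of the matrix $\sum_iX_i\xi_i$. Expand each minor by the Cauchy–Binet formula, and collect terms according to the set of observations which they involve. This gives

$$\Pi=\sum_{j=1}^{3d-1}\ \sum_{i_1<\dots<i_j}\Pi_j(\xi_{i_1},\dots,\xi_{i_j}),\qquad |\Pi_j(\xi_1,\dots,\xi_j)|\le C\prod_1^j(1+\|\xi_i\|^6).$$

The polynomials $\Pi_j$ do not depend on $n$, and they belong to $L_{4/3}$ by assumption 1.

For the denominator we use the Gaussian integral

$$(\det S)^{-3}=\pi^{-3d}\int_{\mathbb R^{d\times6}}\exp\Big(-\sum_1^n\|\Gamma^TX_i\|^2\Big)\,d\Gamma .$$

Introduce polar coordinates $\Gamma=\sqrt s\,\Theta$, where $\Theta$ ranges over the ellipsoid $\operatorname{tr}(\Theta^TA\Theta)=1$. Suppressing $\Theta$ in the notation, put $T_i:=\|\Theta^TX_i\|^2$ and

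$$\phi(s):=\mathbb E\,e^{-sT_1},\qquad K_j(s):=s^{3d-1}\,\mathbb E\left[\Pi_j(\xi_1,\dots,\xi_j)\,e^{-s(T_1+\dots+T_j)}\right].$$

All the estimates below are uniform in $\Theta$. These functions are holomorphic for $\operatorname{Re}s>0$, where $|\phi''|\le\mathbb E\,T_1^2\le C$ and $|K_j(s)|\le C|s|^{3d-1}$. Also $\phi(0)=1$ and $\phi'(0)=-1$. Some column of $\Theta$ has norm at least $c$, so assumption 2 gives $\phi(s)\le Cs^{-\kappa/2}$ for $s>0$.

Fubini's theorem therefore applies for large $n$. With a suitable finite measure $d\Theta$, it gives

$$-J_n'(0)=\sum_jn\binom nj\int\!\!\int_0^\infty K_j(s)\phi(s)^{n-j}\,ds\,d\Theta=\sum_jn\binom nj\int_0^\infty e^{-nu}f_j(u)\,du .$$

In the last step we substituted $s=\sigma(u)$, the inverse of the increasing bijection $-\log\phi$ of $(0,\infty)$, and set

$$f_j(u):=e^{ju}\int K_j(\sigma(u))\,\sigma'(u)\,d\Theta .$$

Now $n\binom nj/n^{3d+1}$ is a polynomial in $1/n$ without constant term. Dividing a Laplace transform by $n$ amounts to integrating the transformed function from $0$. Hence (5) holds, with $f$ a linear combination of iterated primitives of the $f_j$ of order at least one. As $\Omega$ is convex, it remains to show that each $f_j$ is real analytic, is bounded and holomorphic on $\Omega$, and satisfies (6) when there is an exponential moment.

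*Analyticity.* We use a standard consequence of the contraction principle.

**Fact 2** *Let $g$ be holomorphic for $|s-s_0|<\rho$, with $g'(s_0)\neq0$ and $|g'/g'(s_0)-1|\le1/2$. Then $g$ has a holomorphic inverse on the disc of radius $\rho|g'(s_0)|/2$ about $g(s_0)$, and the derivative of this inverse is bounded by $2/|g'(s_0)|$.*

Fix $u_0>0$. Since $e^{-s}\le\phi(s)\le Cs^{-\kappa/2}$, the points $\sigma(u_0)$ stay in a compact subset of $(0,\infty)$ as $\Theta$ varies. By continuity and compactness, $|\phi'|\ge c$ on that subset. Fact 2, applied to $\phi$, shows that $K_j(\sigma)\sigma'$ is holomorphic and uniformly bounded on a fixed disc about $u_0$. So $f_j$ is real analytic.

Near the origin, put $g:=-\log\phi$ and $\Delta:=\{s:\operatorname{Re}s>0,\ |s|<4\delta\}$. For small $\delta$ we have on $\Delta$

$$|\phi'|\ge1/2,\qquad |g'-1|\le1/5,\qquad |g(s)-s|\le C|s|^2,$$

with $C$ independent of $\delta$. In particular, $g$ is injective on the convex set $\Delta$. For $u\in\Omega$, apply fact 2 with $s_0=u$ and $\rho=\operatorname{Re}u$. It shows that $g(\Delta)$ contains the disc about $g(u)$ of radius $\frac25\operatorname{Re}u>|u|^2/(5\delta)$. If $5C\delta\le1$, this disc contains $u$. Thus $\sigma$ extends to a holomorphic map $\Omega\to\Delta$ with $|\sigma'|\le5/4$, and $f_j$ is bounded and holomorphic on $\Omega$.

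*Derivative bounds.* An exponential moment gives $\mathbb E\,T_1^l\le C^{l+1}(2l)!$. By Hölder's inequality with exponents $4/3$ and $4$, the $l$th derivatives of $\phi$ and $K_j$ are then bounded on $\Delta$ by $C^{l+1}(l!)^2$.

Fix $l$ and $u_0\in\Omega$, and put $s_0:=\sigma(u_0)$. Let $\tilde\phi$ and $\tilde K$ be the Taylor polynomials of degree $l+1$ of $\phi$ and $K_j$ at $s_0$. Their $i$th coefficients are bounded by $C^{i+1}i!$, and $i!\le2(l+1)^{i-2}$ for $2\le i\le l+1$. Hence $\tilde K$ and $\tilde\phi''$ are bounded, independently of $l$, on a disc $|s-s_0|<c/(l+1)$.

By fact 2, $\tilde\sigma(u):=\tilde\phi^{-1}(e^{-u})$ is defined on a disc $|u-u_0|<c/(l+1)$, with a smaller $c$, and $|e^{ju}\tilde K(\tilde\sigma)\tilde\sigma'|\le C$ there. This function has the same $l$th derivative at $u_0$ as $e^{ju}K_j(\sigma)\sigma'$. Cauchy's estimate bounds that derivative by $C\,l!\,((l+1)/c)^l$, which is at most $C^{l+1}(l!)^2$ for a larger $C$. Integration over $\Theta$ finishes the proof. □

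We now count the zeros of $m$. The idea is that, as a function of $\sqrt x$, it is very close to a function which is bounded and holomorphic in a whole half-plane.

**Proposition 3** *If the function $f$ of proposition 2 is not identically zero, then the real zeros $x_i\ge n_0+1$ of $m$ satisfy $\sum_ix_i^{-1/2}<\infty$.*

PROOF The function $\zeta^{-1/2}f(1/\zeta)$ is holomorphic and $O(|\zeta|^{-3/2})$ for $\operatorname{Re}\zeta>1/(2\delta)$. By Laplace inversion along $\operatorname{Re}\zeta=1/\delta$, it equals $\int_0^\infty e^{-\zeta y}b(y)\,dy$ for $\zeta>1/\delta$, where $b$ is continuous and $|b(y)|\le Ce^{y/\delta}$. Substituting $y=t^2/4$, we obtain

$$f(u)=u^{-1/2}\int_0^\infty e^{-t^2/(4u)}\beta(t)\,dt\quad(0<u<\delta),\qquad |\beta(t)|\le Ct\,e^{t^2/(4\delta)} .$$

Since $f$ is real analytic and nonzero, $\beta$ is nonzero. Let $t_0$ be the smallest point of its support, and put $t_1:=2t_0+2$. Define, for all $u>0$ and all complex $z$,

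$$\tilde f(u):=u^{-1/2}\int_{t_0}^{t_1}e^{-t^2/(4u)}\beta(t)\,dt,\qquad M(z):=\sqrt\pi\int_{t_0}^{t_1}e^{-z(t-t_0)}\beta(t)\,dt .$$

We use the classical formula

$$(8)\qquad \int_0^\infty u^{-1/2}e^{-z^2u-t^2/(4u)}\,du=\frac{\sqrt\pi}{z}e^{-zt},\qquad |\arg z|<\pi/4 .$$

It shows that the Laplace transform of $\tilde f$ at $z^2$ is $z^{-1}e^{-t_0z}M(z)$.

For $0<u\le\delta/2$ we have $|f-\tilde f|\le Cu^{-1/2}e^{-t_1^2/(4u)}$. Indeed, $\int_{t_1}^\infty e^{-(t^2-t_1^2)/(4u)}|\beta(t)|\,dt$ increases with $u$ and is finite at $u=\delta/2$. Using (8) again, we get for $x\ge n_0$

$$\int_0^\infty e^{-xu}|f-\tilde f|\,du\le Cx^{-1/2}e^{-t_1\sqrt x}+Ce^{-\delta x/2}.$$

If $|\arg z|\le\pi/6$, then $x:=\operatorname{Re}z^2\ge|z|^2/2$, and so $t_1\sqrt x\ge(t_0+1)|z|$. Therefore

$$(9)\qquad z\,e^{t_0z}\,m(z^2)=M(z)+O(e^{-|z|}),\qquad |z|\to\infty,\ |\arg z|\le\pi/6 .$$

The function $M$ is nonzero and bounded for $\operatorname{Re}z>0$. After scaling $f$ we may assume that $|M|\le1$ there. We bound it from below by means of the canonical factorization, see (Garnett, 1981, Chs. I–II).

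**Fact 3** *Let $M\not\equiv0$ be holomorphic for $\operatorname{Re}z>0$, with $|M|\le1$. Its zeros $z_i$, repeated according to multiplicity, satisfy $\sum_i\operatorname{Re}z_i/(1+|z_i|^2)<\infty$. Further,*

$$(10)\qquad -\log|M(z)|=\tau\operatorname{Re}z+\int\frac{\operatorname{Re}z}{|z-\mathrm iy|^2}\,d\nu(y)+\frac12\sum_i\log\left(1+\frac{4\operatorname{Re}z\operatorname{Re}z_i}{|z-z_i|^2}\right),$$

*where $\tau\ge0$ and $\nu$ is a nonnegative measure with $\int(1+y^2)^{-1}d\nu<\infty$.*

In our case $\tau=0$. Otherwise the bound $|M(z)|\le e^{-\tau\operatorname{Re}z}$ and the Paley–Wiener theorem would force $\beta$ to vanish near $t_0$. The integral in (10) is $o(|z|)$ in our sector, by dominated convergence.

To treat the sum, let $R$ be large and consider the circles $|z-R|=\rho$ with $R/3<\rho<R/2$. They lie in the sector. On such a circle the $i$th logarithm in (10) is at most

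$$\log\left(1+\frac{6R\operatorname{Re}z_i}{(\rho-|z_i-R|)^2}\right).$$

The average of this over $\rho$ is at most $CR\operatorname{Re}z_i/(R^2+|z_i|^2)$, as we check in two cases.

- If $|z_i-R|\le3R/4$, the average is at most an absolute constant, while $R\operatorname{Re}z_i/(R^2+|z_i|^2)\ge c$.
- Otherwise $|z_i-R|-\rho\ge|z_i-R|/3\ge c(R+|z_i|)$, and we use $\log(1+y)\le y$.

The sum of these averages over $i$ is $o(R)$, again by dominated convergence. Hence $|M|\ge e^{-o(R)}$ everywhere on at least one of the circles.

On that circle the error in (9) is $O(e^{-R/2})$. By Rouché's theorem, for large $R$ the function $m(z^2)$ has at most $N(R)$ zeros in $[2R/3,4R/3]$, where $N(R)$ counts the $z_i$ with $|z_i-R|<R/2$.

Let $R$ run through the powers of two, so that these intervals cover a half-line. Each $z_i$ is counted at most twice, and when it is counted, $1/R\le C\operatorname{Re}z_i/(1+|z_i|^2)$. Thus $\sum N(R)/R<\infty$. Since $m$ has finitely many zeros in each compact subinterval of $(n_0,\infty)$, the claim follows. □

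**Proposition 4** *Let assumptions 1 and 2 hold, with $d$ arbitrary. Then*

$$\sum_{n\in\partial H}n^{-1/2}<\infty .$$

*If in addition $\mathbb E\,e^{c\|X\|}<\infty$ for some $c>0$, then $\partial H$ is finite.*

PROOF By propositions 1 and 2 we may assume that, for large $n$, $n\in H$ if and only if $m(n)>0$. If $f\equiv0$, then $H$ is finite, so assume that $f\not\equiv0$. For each large reversal $n$, the function $m$ has a zero in $[n,n+1]$. A zero serves at most two reversals, and proposition 3 gives the first claim.

Now assume (6). Each derivative of $f$ is Lipschitz on $\Omega$, and so has a limit $f^{(l)}(0)$ at the origin. Suppose that all these limits vanish. Taylor's formula then gives $|f(u)|\le C^{l+1}l!\,|u|^l$ on $\Omega$ for every $l$. Taking $l=\lfloor1/(eC|u|)\rfloor$ yields $|f(u)|\le Ce^{-c/|u|}$.

So $f(1/\zeta)$ is bounded and holomorphic for $\operatorname{Re}\zeta\ge1/\delta$, and decays exponentially along the boundary line. This is impossible, because the logarithm of the boundary modulus of a nonzero bounded holomorphic function is integrable against $(1+y^2)^{-1}dy$ (Garnett, 1981, Ch. II).

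Hence there is a first $l$ with $f^{(l)}(0)\ne0$. Then $m(x)\sim f^{(l)}(0)x^{-l-1}$ as $x\to\infty$, and the sign of $m$ is eventually constant. □

## 3 REVERSALS IN ONE-DIMENSIONAL LINEAR REGRESSION

We now show that proposition 4 lists all the restrictions on $H$. We first produce the desired signs with a series of partial fractions. We then build a distribution for which $-J_n'(0)$ is a positive multiple of that series at every $n\ge1$.

**Proposition 5** *Let $G$ satisfy (4), and let $0<b<1/2$. There are real numbers $\lambda_0,\lambda_1,\ldots$ with $|\lambda_j|\le Ce^{-j^b}$ and $\sum\lambda_j=\sum j\lambda_j=0$ such that*

$$\Lambda(n):=\sum_{j\ge0}\frac{\lambda_j}{n+j}$$

*is positive for $n\in G$ and negative for all other positive integers $n$. If $\partial G$ is finite, only finitely many $\lambda_j$ need be nonzero.*

PROOF Let $x_1<x_2<\cdots$ be the numbers $n+\frac12$ with $n\in\partial G$. The product $P(x):=\prod_i(1-x/x_i)$ is nonzero at the integers, and it changes sign between $n$ and $n+1$ exactly when $n\in\partial G$. We may change the sign of all the $\lambda_j$ at the end, so it suffices to give $\Lambda(x)$ the sign of $P(x)$ for $x>0$. The two vanishing sums will follow from $\Lambda(x)=O(x^{-3})$, by expanding in powers of $1/x$.

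If $\partial G$ has finitely many elements, say $\ell$, take the partial fraction expansion of $\Lambda(x):=P(x)/\prod_{j=0}^{\ell+2}(x+j)$.

Otherwise choose $\beta\in(2b,1)$. Using (4), choose $i_0$ and $\tau>0$ so that

$$6\sum_{i>i_0}x_i^{-1/2}+\tau\sum_{l\ge1}l^{-1/\beta}\le1 .$$

With $\operatorname{sinc}z:=(\sin z)/z$, define the even entire function

$$\Phi(z):=\prod_{i\geq 1}\Big(1+\frac{z^2}{x_i}\Big)\prod_{i>i_0}\operatorname{sinc}^2\Big(\frac{2z}{\sqrt{x_i}}\Big)\prod_{l\ge1}\operatorname{sinc}(\tau l^{-1/\beta}z).$$

It satisfies $|\Phi(z)|\le(1+|z|^2)^{i_0}e^{|z|}$. For real $y$,

$$(1+y^2)\operatorname{sinc}^2(2y)=\cos^2y\,\operatorname{sinc}^2y+\cos^2y\,\sin^2y\le1 .$$

For real $z$, at least $\lfloor(\tau|z|/2)^\beta\rfloor$ factors of the last product have modulus at most $1/2$, and the others have modulus at most $1$. Hence $|\Phi(z)|\le Ce^{-c|z|^\beta}$ on the real axis.

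An entire function of exponential type at most $\pi$ which is square integrable on the real axis equals its sampling series. Thus $\Phi(z)=\sum_{l\in\mathbb Z}\Phi(l)\operatorname{sinc}\pi(z-l)$. Pairing $l$ with $-l$ and putting $z=\mathrm i\sqrt x$, we get

$$(11)\qquad \sum_{l\in\mathbb Z}\frac{(-1)^l\Phi(l)}{x+l^2}=\frac{\pi\,\Phi(\mathrm i\sqrt x)}{\sqrt x\,\sinh(\pi\sqrt x)},\qquad x>0 .$$

Let $\Lambda(x)$ be the left side. Its coefficients decay as required, since $\beta>2b$. The right side is $O(e^{-\sqrt x})$ as $x\to\infty$. It has the sign of $P(x)$, because $\operatorname{sinc}$ is positive on the imaginary axis. □

For $0<\gamma\le2$, let the scalar input $X$ have the symmetric density

$$(12)\qquad c_\gamma|x|^{-5}e^{-|x|^\gamma},\qquad |x|\ge1 .$$

**Proposition 6** *Let $X$ have the density (12), and let $\eta>0$. Suppose either that $\partial G$ is finite, or that $\gamma<1$ and $G$ satisfies (4). Then there is a function $Y$ of $X$, with $|Y-X|\le\eta|X|$, for which $H=G$. Moreover, for $n\notin G$ we have $J_n(k)>J_n(0)$ for all $k>0$.*

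These distributions have moments of all orders and $|X|\ge1$. They therefore satisfy our assumptions, as well as those of (Koistinen, 1998).

PROOF Put $a:=\gamma/2$ and $T:=X^2$. The density of $T$ is $p(t)=c_\gamma t^{-3}e^{-t^a}$ for $t\ge1$, and zero for $t<1$. Define

$$q(t):=tp(t),\qquad \bar q(t):=\int_{t-1}^tq(y)\,dy .$$

For $t\ge1$, each of $q(t-1)$, $q(t-2)$ and $\bar q(t)$ is at most $Cq(t)$. For $t\ge2$ we also have $q(t)\le\bar q(t)$. Write $\nabla g(t):=g(t)-g(t-1)$, and let $\mathcal L$ denote the Laplace transform. Put $\phi:=\mathcal Lp$ and $Q:=\mathcal Lq=-\phi'$.

*An exact formula for the slope.* We take

$$Y:=X(1+Z),\qquad Z:=\mu(T)+\operatorname{sign}(X)\sqrt{v(T)},\qquad \mu:=-\epsilon\,\frac{\nabla q}{q},$$

where $\epsilon>0$ is small and the bounded function $v\ge0$ will be chosen later. Given $T$, the variable $Z$ has mean $\mu(T)$ and variance $v(T)$. Since $\mathbb E[TZ]=-\epsilon\int\nabla q=0$, we have $w^*=1$. With $S_n:=\sum_1^nT_i$ and $W_n:=\sum_1^nT_iZ_i$, formula (7) reads

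$$-J_n'(0)=2nA\,\mathbb E\left[W_n/S_n^2+W_n^2/S_n^3\right].$$

It holds for every $n\ge1$, because $T\ge1$ and $Z$ is bounded.

Let $\psi(s):=\mathbb E[TZe^{-sT}]$ and $\chi(s):=\mathbb E[T^2Z^2e^{-sT}]$. Insert $S_n^{-2}=\int_0^\infty se^{-sS_n}ds$ and $2S_n^{-3}=\int_0^\infty s^2e^{-sS_n}ds$. By independence,

$$-J_n'(0)=n^2A\int_0^\infty\left[(2s\psi+s^2\chi)\phi^{n-1}+(n-1)s^2\psi^2\phi^{n-2}\right]ds .$$

Put $\omega:=\psi^2/Q$. Since $\psi=-\epsilon(1-e^{-s})Q$, we have $\omega=\epsilon^2\mathcal L(\nabla^2q)$. Use $(n-1)\phi^{n-2}=-(\phi^{n-1})'/Q$ and integrate by parts. The boundary terms vanish, and we obtain

$$(13)\qquad -J_n'(0)=n^2A\int_0^\infty s^2\left[\chi+\frac{2\psi}s+\frac{2\omega}s+\omega'\right]\phi^{n-1}\,ds .$$

The four terms in brackets are, in order, the Laplace transforms of

$$tqv+\epsilon^2t(\nabla q)^2/q,\qquad -2\epsilon\bar q,\qquad 2\epsilon^2\nabla\bar q,\qquad -\epsilon^2t\nabla^2q ,$$

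all taken as zero for $t<1$. So the bracket equals $\mathcal L(tqv-2\epsilon\bar q+\epsilon^2D)$, where

$$D(t):=2\nabla\bar q(t)+t\left[\frac{q(t-1)^2}{q(t)}-q(t-2)\right].$$

We claim that $|D|\le C\bar q$. On $[1,2)$ we have $D=2\bar q$. On $[2,4]$, $D$ is bounded and $\bar q$ is bounded away from zero. For $t\ge4$, the last bracket equals $q(t-2)(e^{-\nabla^2\log q(t)}-1)$, and $(\log q)''=O(1/t)$. This proves the claim.

Now let $h$ be any measurable function with $|h|\le C\bar q$, and choose

$$v:=\frac{2\epsilon\bar q-\epsilon^2D+\epsilon^2h}{tq}.$$

For small $\epsilon$ we have $0\le v\le C\epsilon$, and hence $|Z|\le C\sqrt\epsilon$. Formula (13) becomes

$$(14)\qquad -J_n'(0)=\epsilon^2n^2A\int_0^\infty s^2(\mathcal Lh)\,\phi^{n-1}\,ds,\qquad n\ge1 .$$

*The choice of $h$.* Take the $\lambda_j$ from proposition 5. If $\partial G$ is finite we use the finite sequence; otherwise we take $a<b<1/2$. Write $\sum\lambda_jy^j=(1-y)^2\sum g_jy^j$. Because $\sum\lambda_j=\sum j\lambda_j=0$, we have $g_j=\sum_{i>j}(i-j-1)\lambda_i$. Thus the $g_j$ vanish eventually in the first case, and $|g_j|\le Ce^{-j^b/2}$ in the second.

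Let $F(t):=\mathbb P(T>t)$ for $t\ge0$, so that $\mathcal LF=(1-\phi)/s$. With $*$ denoting convolution on $[0,\infty)$, set

$$h:=F*F*\sum_{j\ge0}g_j\,(q*p^{*j}).$$

We must verify that $|h|\le C\bar q$.

The largest of $j+1$ summands is at least their mean, and $(t-y)^a\ge t^a-y^a$ for $0\le y\le t$. By symmetry of the summands it follows that

$$q*p^{*j}(t)=\frac{t\,p^{*(j+1)}(t)}{j+1}\le t\,\mathbb E\left[p(t-S_j);\ t-S_j\ge\frac t{j+1}\right]\le(j+1)^3q(t)\,\mathbb E\,e^{S_j^a}.$$

For $y\ge j\ge1$ we have $(y+T)^a-y^a\le\min(j^{a-1}T,T^a)$. Since $e^x\le1+xe^x$, the exponential of this increment is at most $1+j^{a-1}Te^{T^a}$. Also $\mathbb E[Te^{T^a}]=c_\gamma$. Adding the summands one at a time, we get

$$\mathbb E\,e^{S_j^a}\le\mathbb E\,e^{(j+S_j)^a}\le e^{j^a}(1+c_\gamma j^{a-1})^j\le e^{Cj^a}.$$

Consequently $\sum|g_j|\,q*p^{*j}\le Cq$ in both cases.

Next, $F(y)\le C(1+y)^{-2}e^{-y^a}$, and so

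$$F*q(t)\le Ce^{-t^a}\int_0^{t-1}(1+y)^{-2}(t-y)^{-2}\,dy\le Cq(t),\qquad t\ge1 .$$

For $t\le2$ we also have $F*q\le\bar q$, since $F\le1$. Therefore $F*q\le C\bar q$ everywhere. Applying this twice, together with $\bar q\le Cq$, gives $|h|\le C\bar q$.

By construction $s^2\mathcal Lh=-\phi'\sum\lambda_j\phi^j$. The substitution $y=\phi(s)$ in (14) now gives

$$(15)\qquad -J_n'(0)=\epsilon^2n^2A\,\Lambda(n),\qquad n\ge1 .$$

*From the slope to the whole curve.* We may assume that $\eta<1/(8A+2)$. Since $A\ge1$, this implies $\eta<1/10$. Choose $\epsilon$ so small that $|Z|\le\eta$. Then $\hat w_n(k)=\hat w\theta$, where $\hat w=\hat w_n(0)$ satisfies $|\hat w-1|\le\eta$, and $\theta:=\bar A_n/(\bar A_n+k)$.

For $k\le1/4$ we have $\theta\ge4/5$, because $\bar A_n\ge1$. Hence

$$\frac{\partial^2}{\partial k^2}(\hat w\theta-1)^2=\frac{2\hat w\theta^3(3\hat w\theta-2)}{\bar A_n^2}>0,$$

and $J_n$ is strictly convex on $[0,1/4]$.

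For $k\ge1/4$, Jensen's inequality gives $\mathbb E\,\theta\le4A/(4A+1)$. So $1-\mathbb E\,\hat w_n(k)\ge1/(4A+1)-\eta>\eta$, and $J_n(k)>A\eta^2\ge J_n(0)$.

Both statements hold for every $n\ge1$. Together with (15) and proposition 5, they prove the claim. □

**Remark** For the inputs (12), and outputs with $\mathbb E\,Y^8<\infty$, propositions 4 and 6 give a complete answer. If $1\le\gamma\le2$, the possible sets $H$ are exactly the finite and the cofinite ones. If $0<\gamma<1$, they are exactly the sets satisfying (4), whatever the value of $\gamma$.

For instance, regularization can help exactly at the cubes, or exactly at the powers of two. Under assumptions 1 and 2 it cannot, in any dimension, help exactly at the squares, the primes or the even numbers. The choice $h=0$ in (14) gives a further example, in which $k=0$ is a stationary point and the unique minimizer of $J_n$ on $[0,\infty)$ for every $n$.

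A reversal can also occur in a very simple model. Take

$$(16)\qquad X\sim N(0,1),\qquad Y=X^3 .$$

Here $w^*=3$, and Koistinen's constant is $\alpha_1=2/3$. We show that $H=\{37,38,\ldots\}$.

We have $\hat w_n(k)=KS_n\theta$, with $\theta=S_n/(S_n+nk)$ and $K:=\sum_1^nX_i^4/S_n^2$. The variable $K$ is independent of $S_n\sim\chi^2_n$, and this gives

$$\mathbb E\,K=\frac3{n+2},\qquad \mathbb E\,K^2=\frac{9n+96}{(n+2)(n+4)(n+6)} .$$

Integration by parts against the $\chi_n^2$ density gives $\mathbb E[S_n\theta^3]=\mathbb E[\theta^3(n+6-6\theta)]$. Hence

$$J_n'(k)=2n\,\mathbb E[K^2]\ \mathbb E\left[\theta^2\{\rho_n-\theta(n+6-6\theta)\}\right],\qquad \rho_n:=n+\frac{2(36-n)}{3n+32}.$$

At $k=0$ we have $\theta=1$, so the slope is negative exactly when $n\ge37$. For $6\le n\le36$ we have $\theta(n+6-6\theta)\le n\le\rho_n$ on $[0,1]$. For $n\le5$ we have $\theta(n+6-6\theta)\le(n+6)^2/24<\rho_n$. Thus $J_n$ is nondecreasing for all $n\le36$.

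## 4 DISCUSSION

We have characterized the sets of sample sizes at which ridge regression improves on least squares. With an exponential moment the comparison eventually settles, although it can first follow any finite pattern. With slightly heavier tails it need never settle, and (4) is the only constraint. In our examples with infinitely many reversals the gain is very small: by (11), (15) and convexity it is $O(n^2e^{-\sqrt n})$. An expansion in powers of $1/n$, such as that of (Koistinen, 1998), would not detect these reversals at any order.

In a correctly specified model with noise, some positive parameter always helps (Hoerl and Kennard, 1970). The sign of the optimal parameter in high dimensions has been studied in (Kobak et al., 2020; Wu and Xu, 2020; Patil et al., 2024). The last of these allows misspecification, but works in the limit where $d$ grows in proportion to $n$, and so does not follow one distribution through all sample sizes. Nonmonotone learning curves in fixed dimension are constructed in (Loog et al., 2019), and risk curves with prescribed ascents and descents in the number of features in (Chen et al., 2021). We know of no earlier characterization of the set (3).

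Several of our tools are classical. Negative moments are computed from Laplace transforms in, e.g., (Cressie et al., 1981). The disc $\Omega$ and the uniqueness argument in proposition 4 come from Nevanlinna's theorem on Borel summability, see (Sokal, 1980). The use of products of sinc functions to force decay on the real axis goes back to (Ingham, 1934). For scalar inputs, our exponential moment condition is Hardy's condition for $X^2$ to be determined by its moments, see (Stoyanov and Lin, 2013).

Our construction is one-dimensional, and we have not shown that every set satisfying (4) occurs in each fixed dimension $d\ge2$. We also do not know what replaces (4) when the parameter is chosen from the training sample.

## References

Chen, L., Min, Y., Belkin, M., and Karbasi, A. (2021). Multiple descent: Design your own generalization curve. In *Advances in Neural Information Processing Systems 34*.

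Cressie, N., Davis, A. S., Folks, J. L., and Policello, G. E. (1981). The moment-generating function and negative integer moments. *The American Statistician*, 35(3):148–150.

Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press.

Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*, 12(1):55–67.

Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society*, 9:29–32.

Kobak, D., Lomond, J., and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research*, 21(169):1–16.

Koistinen, P. (1998). Asymptotic theory for regularization: One-dimensional linear case. In *Advances in Neural Information Processing Systems 10*. MIT Press.

Loog, M., Viering, T., and Mey, A. (2019). Minimizers of the empirical risk and risk monotonicity. In *Advances in Neural Information Processing Systems 32*.

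Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *The Annals of Statistics*, 50(4):2157–2178. arXiv:1912.10754.

Patil, P., Du, J.-H., and Tibshirani, R. J. (2024). Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233.

Sokal, A. D. (1980). An improvement of Watson's theorem on Borel summability. *Journal of Mathematical Physics*, 21(2):261–263.

Stoyanov, J. and Lin, G. D. (2013). Hardy's condition in the moment problem for probability distributions. *Theory of Probability and Its Applications*, 57(4):699–708.

Wu, D. and Xu, J. (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. In *Advances in Neural Information Processing Systems 33*.
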